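# Entropy bounds the gradients of almost every piecewise-linear recurrent network

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a recurrent neural network (RNN) can be trained on long sequences depends on how its gradients grow with time. For piecewise-linear RNNs (PLRNNs), Schmidt et al. (2021) and Mikhaeil et al. (2022) bounded the parameter gradients along orbits that converge to a linearly stable cycle. Here we remove the restriction to cycles. We prove that for almost all parameters and initial states, with or without stationary inputs and noise, the exponential growth rate of the gradients is at most the entropy generated by the network. The bound holds even for the volume spanned by all gradients, and with Gaussian process noise it is then an identity. In particular, zero-entropy attractors and the echo state property both rule out exponential explosion. Convergence to a cycle gives bounded gradients without a stability hypothesis. We extend the analysis to manifold attractor regularization, and show by an example that exceptional parameters must be excluded.

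## 1 Introduction

Time series in the sciences are generated by dynamical systems with many kinds of long-term behavior, from equilibria and oscillations to chaos, usually under the influence of inputs and noise. An RNN that reconstructs such a system has to reproduce this behavior. Since it is trained by differentiating its own orbits, one would like to infer the size of its gradients from the type of its dynamics.

Schmidt et al. (2021) gave such a result for PLRNNs. If an autonomous network converges to a cycle along which every Jacobian has norm below one, its parameter gradients stay bounded. If memory units forming a manifold attractor are added, the Jacobians between distant states are bounded on both sides. Mikhaeil et al. (2022) relaxed the norm condition to a spectral radius below one over a full period. However, both results require a periodic attractor, and both assume contraction of the matrices whose products they estimate. Some precaution is indeed necessary: a globally exponentially stable PLRNN can have exponentially exploding gradients (sect. 4.1).

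Here we show that it suffices to discard a null set of parameters and initial states. Outside this set, gradient growth is bounded by entropy, a quantity defined from the statistics of orbits without reference to derivatives. No hyperbolicity is assumed, and the orbit's time averages need only converge along a subsequence. For a driven network, only the entropy generated in addition to that of the drive is counted.

The proof has two steps. A degree count shows that large gradients require an activation sequence that is hard to predict. A recurrence argument then shows that, in almost every PLRNN, no invariant measure gives mass to the ReLU switching boundaries. Unpredictable activations must therefore show up as entropy of the states.

## 2 Related work

*RNN dynamics and gradients.* The closest results are the two theorems of Schmidt et al. (2021) and their extensions by Mikhaeil et al. (2022), who treat several architectures. The latter also show that gradients diverge on chaotic attractors, defined through a positive Lyapunov exponent, and that state Jacobians are subexponential on quasi-periodic attractors. We prove an implication in the other direction, from explosion to positive entropy. It covers parameter gradients on all zero-entropy attractors. Miller & Hardt (2019) and Ribeiro et al. (2020) control training through a Lipschitz constant of the recurrence, and Hess et al. (2023) bound Jacobian products by teacher forcing.

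*Entropy and expansion.* For smooth maps, entropy is at most the sum of the positive Lyapunov exponents (Ruelle, 1978). Equality holds for smooth random systems with a stationary density (Ledrappier & Young, 1988), and has recently been studied for non-smooth torus maps (arXiv:2612.11268). Building on Yomdin (1987), Burguet (2020) showed for $C^\infty$ maps that the volume expansion at almost every initial state is bounded by the entropy of some limit of its empirical measures. He also showed that this fails in finite smoothness. Our Theorem 1(i) is a counterpart for non-differentiable networks that includes parameter derivatives and inputs. Its first step borrows two ideas: bounding volumes by algebraic degree (Gromov, 2003), and deriving almost sure bounds on code lengths from Markov's inequality (Barron, 1985).

*Switching boundaries.* A piecewise affine map can have exponentially many linear pieces meeting at one point while having zero entropy (Kruglikov & Rypdal, 2006; Buzzi, 2009). Generic exclusion of such accumulation is known for families of piecewise expanding maps (Buzzi, 1999) and piecewise contractions (Gaivão & Pires, 2024). Grigsby & Lindsey (2022) prove generic transversality for feedforward ReLU networks, where each layer has its own parameters. Our Lemma 3 needs neither expansion nor contraction, and uses a single bias shared by all regions and time steps.

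## 3 Model formulation and theoretical analysis

### 3.1 Basic model formulation

We consider the PLRNN
$$z_{t+1}=F(z_t)+u_t,\qquad F(z)=Az+W\phi(z)+h,\qquad z_t\in\mathbb R^M, \tag{1}$$
with $A$ diagonal, $W$ off-diagonal, $\phi$ the componentwise ReLU, and $\theta=(A,W,h)$.

The *drive* $u=(u_1,u_2,\dots)\in U=(\mathbb R^M)^{\mathbb N}$ collects inputs and noise. Its law $\mathbb P$ is fixed independently of $\theta$, is stationary and ergodic, and satisfies $\mathbb E\log(1+\|u_1\|)<\infty$. The autonomous case is $u\equiv0$. "Almost every" refers to Lebesgue measure for $\theta$ and $z_1$, and to $\mathbb P$ for $u$.

Let $d_t\in\mathcal A=\{0,1\}^M$ indicate the positive coordinates of $z_t$, and let $\Sigma$ be the set of states with a zero coordinate. Put $W_d=A+W\operatorname{diag}(d)$ and $\kappa=\max(1,\|A\|+\|W\|)$. For a component $\vartheta$ of $\theta$, backpropagation computes
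$$J_{T,t}:=\frac{\partial z_T}{\partial z_t}=W_{d_{T-1}}\cdots W_{d_t},\qquad 
\frac{\partial z_T}{\partial\vartheta}=\sum_{t=1}^{T-1}J_{T,t+1}\frac{\partial F}{\partial\vartheta}(z_t). \tag{2}$$
These are the true derivatives almost everywhere (Suppl. 6.1.1).

Write $\xi=(\theta,z_1)\in\mathbb R^p$ and $G_t=\partial z_t/\partial\xi$. We measure all gradients together by
$$V_T=\det\Big(I+\sum_{t=1}^TG_t^{\mathsf T}G_t\Big)^{1/2}.$$
The sum is the Gauss–Newton matrix of the squared-error loss on the states. We have
$$\max_{t\le T}\|G_t\|\le V_T\le\Big(1+T\max_{t\le T}\|G_t\|^2\Big)^{p/2}. \tag{3}$$
Thus $V_T$ bounds the derivatives with respect to $W$, $A$, $h$ and $z_1$ at once.

### 3.2 Regularized networks

In the limit of infinitely strong regularization, the scheme of Schmidt et al. (2021) splits $z=(m,y)$ into $M_{\rm reg}$ memory units and $M-M_{\rm reg}$ computational units, with
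$$A=\begin{pmatrix}I&0\\0&A'\end{pmatrix},\qquad W=\begin{pmatrix}0&0\\S&W'\end{pmatrix},\qquad h=\begin{pmatrix}0\\h'\end{pmatrix}. \tag{4}$$
These networks form a null set, so they need their own statement. For them, $\xi$ consists of the free entries of $(A',W',S,h')$ and of $z_1$.

### 3.3 Theoretical analysis

State and drive evolve on $X=\mathbb R^M\times U$ by the continuous map $\Phi(z,u)=(F(z)+u_1,\sigma u)$, where $\sigma$ is the shift. Let $\mathcal M_\theta$ be the set of $\Phi$-invariant probability measures with marginal $\mathbb P$ on $U$. The entropy of $\mu\in\mathcal M_\theta$ given the drive is
$$\operatorname{Ent}(\mu)=\sup_\beta\lim_{n\to\infty}\frac1nH_\mu(\beta^n\mid u),\qquad \beta^n=\bigvee_{t=0}^{n-1}\Phi^{-t}\beta .$$
Here $\beta$ ranges over finite Borel partitions of $X$, and $H_\mu$ is conditional Shannon entropy. For $u\equiv0$ this is the Kolmogorov–Sinai entropy.

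We call a probability measure $\mu$ a *limit statistic* of $(z_1,u)$ along $T_n\to\infty$ if
$$\frac1{T_n}\sum_{t=0}^{T_n-1}\delta_{\Phi^t(z_1,u)}\longrightarrow\mu\quad\text{weakly}.$$
For almost every $u$, all limit statistics belong to $\mathcal M_\theta$, by continuity of $\Phi$ and the ergodic theorem for $\mathbb P$. If in addition the orbit is bounded, tightness gives a limit statistic along a subsequence of any sequence of times.

**Theorem 1.** *For almost every $\theta$, the following statements hold for almost every $(z_1,u)$.*

*(i) Whenever $\mu$ is a limit statistic of $(z_1,u)$ along $T_n$,*
$$\limsup_{n\to\infty}\frac1{T_n}\log V_{T_n}\le\operatorname{Ent}(\mu). \tag{5}$$

*(ii) Suppose the $u_t$ are i.i.d. with an everywhere positive density, as for nondegenerate Gaussian noise. If (1) has a stationary distribution $\nu$, then*
$$\lim_{T\to\infty}\frac1T\log V_T=\operatorname{Ent}(\nu\times\mathbb P).$$

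*(iii) Suppose $u\equiv0$ and the orbit converges to a $k$-cycle, $k\ge1$. Then $\sup_T\|G_T\|<\infty$, and there are $C<\infty$ and $\gamma<1$ with $\|J_{T,t}\|\le C\gamma^{T-t}$ for all $T\ge t$.*

*Proof.* See Suppl. 6.1.5. $\square$

By (3) and part (ii), gradients in the noisy model explode exponentially exactly when the network generates entropy of its own. Part (i) can also be applied without knowing any invariant measure.

**Corollary 1.1.** *For almost every $\theta$ and almost every $(z_1,u)$:*

*(a) If $u\equiv0$ and the orbit is bounded with $\omega$-limit set $\Lambda$, then*
$$\limsup_{T\to\infty}\frac1T\log\|G_T\|\le\operatorname{Ent}_{\rm top}(F|_\Lambda),$$
*where the right side is the topological entropy.*

*(b) Suppose $z_1$ lies in a compact set $\mathcal K$ with $F(\mathcal K)+u_1\subset\mathcal K$ almost surely. Suppose that, for almost every drive, any two orbits starting in $\mathcal K$ satisfy $\|z_t-z_t'\|\to0$. Then $\|G_T\|\le e^{o(T)}$.*

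The hypothesis in (b) is a forward form of the echo state property (Jaeger, 2001). No rate of forgetting is required.

Our next theorem gives two-sided bounds for regularized networks. Call memory unit $j$ *active* if $z_{j,1}>0$.

**Theorem 2.** *Consider the networks (4), with $0<M_{\rm reg}<M$ and a drive that vanishes on the memory units. For almost every $(\xi,u)$:*

*(i) Inequality (5) holds for every limit statistic, and for each fixed $t$,*
$$1\le\|J_{T_n,t}\|\le e^{(\operatorname{Ent}(\mu)+o(1))T_n}.$$
*For an active memory unit $j$, the vectors $g_T=\partial y_T/\partial z_{j,t}$ satisfy*
$$\max(\|g_T\|,\|g_{T+1}\|)\ge\frac{\|Se_j\|}{1+\kappa}\qquad(T\ge t).$$

*(ii) If $u\equiv0$ and the orbit converges to a cycle, then $\sup_{T>t}\|J_{T,t}\|<\infty$. Moreover, for every computational unit $i$ and active memory unit $j$,*
$$\liminf_{T-t\to\infty}\Big|\frac{\partial z_{i,T}}{\partial z_{j,t}}\Big|>0 .$$

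*Proof.* See Suppl. 6.1.6. $\square$

Activity is necessary, since $g_T\equiv0$ when $z_{j,1}<0$. It should also be assumed in the entrywise lower bound of Schmidt et al. (2021, Theorem 2).

Finally, for orbits that keep away from $\Sigma$, we can bound the state Jacobians at every parameter value, with no convergence assumption.

**Theorem 3.** *Fix any $\theta$ and any sequence $u$. For almost every $z_1$ whose orbit is bounded and satisfies $\liminf_t\operatorname{dist}(z_t,\Sigma)>0$, we have $\sup_T\|J_{T,1}\|<\infty$.*

*Proof.* See Suppl. 6.1.7. $\square$

This is in the spirit of Mañé's (1985) results on one-dimensional orbits that avoid the critical set.

## 4 Examples

### 4.1 A globally stable network with exploding gradients

We realize the cone construction of Kruglikov & Rypdal (2006, Example 1) and Buzzi (2009, Appendix C) as a PLRNN. Take five units $(x,y,a,b,c)$ with $A=0$, $h=0$, $u\equiv0$, and the update
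$$a'=\phi(x),\quad b'=2\phi(x)-\phi(y),\quad c'=\phi(y),\quad x'=\tfrac32(\phi(a)-\phi(b)),\quad y'=\tfrac34\phi(c).$$
Two steps give
$$x_{t+2}=\tfrac32\min\{\phi(x_t),\,\phi(y_t)-\phi(x_t)\},\qquad y_{t+2}=\tfrac34\phi(y_t).$$
Hence $\phi(x_t)\le y_t$ for $t\ge3$, and $\|z_T\|\le C(3/4)^{T/2}\|z_1\|$ for all $z_1$. The only limit statistic is the point mass at $0$, which has zero entropy.

Consider the nonempty open set of initial states with $0<x_t<y_t$ for $t=1,2$. Every two steps, the ratio $r=x/y$ is mapped to $2\min(r,1-r)$. For almost every such initial state no coordinate ever vanishes, and
$$|\partial x_{2n+1}/\partial x_1|=(3/2)^n .$$

Now multiply $x_1$ and the weights into unit $x$ by $\lambda>0$, and divide the weights out of $x$ by $\lambda$. This multiplies $x_T$ by $\lambda$. Differentiating at $\lambda=1$ gives
$$x_T=x_1\frac{\partial x_T}{\partial x_1}+\Big\langle\frac{\partial x_T}{\partial W},\dot W\Big\rangle$$
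for a fixed matrix $\dot W$. Since $x_T\to0$, the norm $\|\partial z_{2n+1}/\partial W\|$ is eventually at least a constant multiple of $(3/2)^n$.

Parts (i) and (iii) of Theorem 1 therefore cannot hold for every $\theta$. With the convention $\phi'(0)=0$, the Jacobian at the fixed point is even zero. The earlier boundedness theorems should thus be read as statements about cycles that avoid $\Sigma$.

### 4.2 Equality on an open set of autonomous networks

Let $a=\sqrt{3/2}$ and take the two-unit network
$$y'=ay-3\phi(x)+1+10(1-a),\qquad x'=-ax+\phi(y)-10 .$$
On $\{y>0\}$, in the coordinates $x$ and $v=y-ax-10$, it acts by $(x,v)\mapsto(v,1-\frac32|x|)$. The rectangle $[-1,1.2]\times[-0.9,1.1]$ lies in $\{y>0\}$ and is mapped into its interior. Every product of two Jacobians there is $\operatorname{diag}(\pm\frac32,\pm\frac32)$.

For all nearby $\theta$, the rectangle remains invariant and all sufficiently long Jacobian products expand every vector. The quantity $\chi(\mu)$ of Suppl. 6.1.4 then equals $\int\log|\det W_{d_1}|\,d\mu>0$.

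Take a typical such $\theta$, a typical $z_1$ in the rectangle, and any limit statistic $\mu$. By Lemma 3 the integrand is continuous $\mu$-almost everywhere, so $T_n^{-1}\log|\det J_{T_n,1}|\to\chi(\mu)$. We have $V_T\ge|\det J_{T,1}|$, and Lemma 4 gives $\operatorname{Ent}(\mu)\le\chi(\mu)$. Hence (5) is an equality with both sides positive. The entropy bound is therefore attained on a set of positive measure even without noise.

## 5 Conclusions

In almost every PLRNN, gradients can grow exponentially only as fast as the network produces entropy. This extends the connection between dynamics and gradients from linearly stable cycles to arbitrary attractors and to driven networks. Adding exactly regularized memory units preserves the bound while keeping state Jacobians from vanishing.

For general zero-entropy dynamics our conclusion is subexponential growth. Boundedness is proved in the settings of Theorems 1(iii), 2(ii) and 3. We leave open whether equality in (5) holds for almost every bounded orbit of almost every autonomous network.

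## References

- Barron, A. (1985). *Logically smooth density estimation.* PhD thesis, Stanford.
- Burguet, D. (2020). Entropy of physical measures for $C^\infty$ dynamical systems. *Commun. Math. Phys.* 375. arXiv:1812.04308.
- Buzzi, J. (1999). Absolutely continuous invariant measures for generic multi-dimensional piecewise affine expanding maps. *Int. J. Bifurcation Chaos* 9.
- Buzzi, J. (2009). Maximal entropy measures for piecewise affine surface homeomorphisms. *Ergodic Theory Dynam. Systems* 29. arXiv:0709.2010.
- Gaivão, J. P., Pires, B. (2024). Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.
- Grigsby, J. E., Lindsey, K. (2022). On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. *SIAM J. Appl. Algebra Geom.* 6.
- Gromov, M. (2003). On the entropy of holomorphic maps. *Enseign. Math.* 49.
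- Hess, F., Monfared, Z., Brenner, M., Durstewitz, D. (2023). Generalized teacher forcing for learning chaotic dynamics. *ICML*.
- Jaeger, H. (2001). The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148.
- Kifer, Y. (1986). *Ergodic Theory of Random Transformations.* Birkhäuser.
- Kruglikov, B., Rypdal, M. (2006). Entropy via multiplicity. *Discrete Contin. Dyn. Syst.* 16. arXiv:math/0505019.
- Ledrappier, F., Young, L.-S. (1988). Entropy formula for random transformations. *Probab. Theory Related Fields* 80.
- Mañé, R. (1985). Hyperbolicity, sinks and measure in one dimensional dynamics. *Commun. Math. Phys.* 100.
- Mikhaeil, J., Monfared, Z., Durstewitz, D. (2022). On the difficulty of learning chaotic dynamics with RNNs. *NeurIPS*. arXiv:2110.07238.
- Miller, J., Hardt, M. (2019). Stable recurrent models. *ICLR*.
- *Pesin's entropy formula for non-smooth maps and flows* (2026). arXiv:2612.11268.
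- Ribeiro, A., Tiels, K., Aguirre, L., Schön, T. (2020). Beyond exploding and vanishing gradients: analysing RNN training using attractors and smoothness. *AISTATS*.
- Ruelle, D. (1978). An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.* 9.
- Schmidt, D., Koppe, G., Monfared, Z., Beutelspacher, M., Durstewitz, D. (2021). Identifying nonlinear dynamical systems with multiple time scales and long-range dependencies. *ICLR*. arXiv:1910.03471.
- Walters, P. (1982). *An Introduction to Ergodic Theory.* Springer.
- Yomdin, Y. (1987). Volume growth and entropy. *Israel J. Math.* 57.

## 6 Appendix

### 6.1 Supplementary text

#### 6.1.1 *Gradients and activation sequences*

In this subsection $\xi\in\mathbb R^p$ consists of $z_1$ and any subset of the parameters, the others being fixed.

Fix $u$. For a word $w\in\mathcal A^T$, put $z_1^w=z_1$ and $z^w_{t+1}=W_{w_t}z_t^w+h+u_t$. Each coordinate of $z_t^w$ is a polynomial in $\xi$ of degree at most $t$. Where $(d_1,\dots,d_T)=w$, we have $z_t=z_t^w$, and (2) gives the derivatives of this polynomial.

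At almost every $\xi$, each of these countably many polynomials is either nonzero or identically zero. By induction on $t$, each $d_t$ is then constant near $\xi$. So (2) gives the true derivatives at such $\xi$.

**Lemma 1.** *For each $T$, let $Q_T(\cdot\mid u)$ be a strictly positive probability vector on $\mathcal A^T$, measurable in $u$. Put $R_T=1+\max_{t\le T}\|z_t\|$. For almost every $(\xi,u)$ there is $C<\infty$ such that*
$$V_T\le\frac{C\,(TR_T)^{2p+2}}{Q_T(d_1,\dots,d_T\mid u)}\qquad\text{for all }T.$$

*Proof.* Stack $G_1,\dots,G_T$ into an $MT\times p$ matrix. By the Cauchy–Binet formula, $V_T^2$ is the sum of the squares of its minors of all sizes, the empty minor being $1$. So $V_T$ is at most the sum of their absolute values. Their number is $\binom{MT+p}{p}\le(2MT)^p$.

Fix $u$. For an integer $R\ge1$, let $D_{T,R}$ be the set of $\xi$ for which all coordinates of $\xi,z_1,\dots,z_T$ lie in $[-R,R]$. Consider the part of $D_{T,R}$ with a given activation word $w$, and a minor of size $k\ge1$.

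Freeze the $p-k$ variables that do not index columns of this minor. The minor is then $\det Dg$ for a polynomial map $g:\mathbb R^k\to\mathbb R^k$ of degree at most $T$, whose components are coordinates of the $z_t^w$. By Bézout's theorem, every value has at most $T^k$ preimages at which $\det Dg\ne0$. The area formula gives
$$\int_{g^{-1}([-R,R]^k)}|\det Dg|\le(2RT)^k .$$
After integrating over the frozen variables, the minor contributes at most $(2RT)^p$. The same bound holds for the empty minor.

Sum over the minors, and then over $w$ with weights $Q_T(w\mid u)$. This yields
$$\int_{D_{T,R}}V_T\,Q_T(d_1,\dots,d_T\mid u)\,d\xi\le(4MRT^2)^p .$$
Consequently
$$\sum_{T,R\ge1}(TR)^{-2p-2}\,\mathbf 1_{D_{T,R}}\,V_T\,Q_T(d_1,\dots,d_T\mid u)$$
is integrable in $(\xi,u)$, and hence finite almost everywhere. For each $T$, take the term with $R=\lceil\max(\|\xi\|,R_T)\rceil$. $\square$

#### 6.1.2 *Fixed points and cycles of a generic PLRNN*

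For $w\in\mathcal A^k$, applying the maps $z\mapsto W_{w_t}z+h$ in order gives $z\mapsto P_wz+K_wh$, where
$$P_w=W_{w_k}\cdots W_{w_1},\qquad K_w=I+\sum_{j=2}^kW_{w_k}\cdots W_{w_j}.$$

**Lemma 2.** *For almost every $(A,W)$, all $W_d$ are invertible, and for every nonempty word $w$ the matrix $K_w$ is invertible and $P_w$ has no eigenvalue of modulus one.*

*Proof.* The polynomial $\det W_d$ is nonzero at $(A,W)=(I,0)$.

For the other claims, replace $(A,W)$ by $(rA,rW)$ with $r>0$. Then $P_w$ is multiplied by $r^k$, and $\det K_w$ is a polynomial in $r$ with constant term $1$. So the closed set of parameters that fail for $w$ meets each ray from the origin in finitely many points. It is therefore null, and there are countably many words. $\square$

For such $(A,W)$, the unique fixed point of $z\mapsto P_wz+K_wh$ is $B_wh$, where
$$B_w=(I-P_w)^{-1}K_w\quad\text{is invertible}. \tag{6}$$
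This is the cycle formula of Schmidt et al. (2021). We will use it even when the resulting point does not follow $w$ under the actual network.

#### 6.1.3 *Invariant measures avoid the switching boundaries*

**Lemma 3.** *For almost every $\theta$, every $\mu\in\mathcal M_\theta$ satisfies $\mu(\Sigma\times U)=0$.*

*Proof.* A *sign word* is a sequence $s=(s_1,\dots,s_n)$ with $s_t\in\{-,0,+\}^M$. Let $d(s_t)\in\mathcal A$ mark the entries equal to $+$. Define $Z_h(s)$ as the set of $x_1\in\mathbb R^M$ for which the recursion
$$x_{t+1}=W_{d(s_t)}x_t+h$$
gives $x_{i,t}=0$ whenever $s_{i,t}=0$. No inequalities are imposed, and there is no drive.

The set $Z_0(s)$ is a linear subspace, and $Z_h(s)$ is either empty or a coset of it. The set $Y(s)=\{h:Z_h(s)\ne\emptyset\}$ is also a linear subspace. Call $s$ *overdetermined* if $Y(s)\ne\mathbb R^M$. This property depends only on $s$ and $(A,W)$.

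*Step 1: overdetermined words do not occur.* Fix $(A,W)$, a drive $u$, and an overdetermined word $s$. Suppose that two biases $h,\tilde h$ each admit an orbit of (1) whose signs begin with $s$. Subtracting these orbits cancels the drive and shows that $h-\tilde h\in Y(s)$. All biases admitting $s$ therefore lie in one proper affine subspace.

For a given $s$, the condition that $s$ is overdetermined and begins some orbit is semialgebraic in $(\theta,u_1,\dots,u_{n-1})$, hence Borel. Apply Fubini's theorem and take the union over all $s$. For almost every $\theta$ and almost every $u$, no orbit begins with an overdetermined word. Fix such a $\theta$ that also satisfies Lemma 2.

*Step 2: recurrence on $\Sigma$ would produce one.* Suppose $\mu(\Sigma\times U)>0$ for some $\mu\in\mathcal M_\theta$. Since $\mu$ has marginal $\mathbb P$, Step 1 applies to $\mu$-almost every point. Apply Poincaré recurrence to the countably many sets defined by an initial sign word. We obtain a point whose infinite sign sequence has three properties:

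- $s_{i,1}=0$ for some $i$;
- no prefix is overdetermined;
- every prefix recurs infinitely often.

The subspaces $Z_0(\cdot)$ decrease as the prefix grows. Choose a nonempty prefix $s$ from which on they are constant. By recurrence, some longer prefix is a concatenation $\tilde s s$. Being a prefix of the same sequence, it also begins with $s$.

Let $b\in\mathbb R^M$ be arbitrary. The set $Z_b(\tilde s s)$ is nonempty, is contained in $Z_b(s)$, and is a coset of the same subspace $Z_0(s)$. Hence $Z_b(\tilde s s)=Z_b(s)$.

Let $w$ be the activation word of $\tilde s$, and put $\Psi(x)=P_wx+K_wb$. By definition, $\Psi$ maps $Z_b(\tilde s s)$ into $Z_b(s)$. So it maps $Z_b(s)$ into itself. The case $b=0$ shows that $P_w$ preserves $Z_0(s)$, so $I-P_w$ is bijective on $Z_0(s)$.

Take $x\in Z_b(s)$ and write $\Psi(x)-x=(I-P_w)v$ with $v\in Z_0(s)$. Then $x+v\in Z_b(s)$ is a fixed point of $\Psi$, and so equals $B_wb$. Since $s_{i,1}=0$, it follows that $(B_wb)_i=0$. This holds for every $b$, contradicting (6). $\square$

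#### 6.1.4 *An upper bound on entropy*

Let $\Delta(J)=\max_{0\le k\le M}\|\wedge^kJ\|$ be the product of those singular values of $J$ that exceed one. It is submultiplicative, so the limit
$$\chi(\mu)=\lim_{n\to\infty}\frac1n\int\log\Delta(J_{n+1,1})\,d\mu$$
exists. The next lemma is needed only for the equality statements. Its proof is Ruelle's (1978) argument, which we spell out because our maps are not differentiable and $X$ is not compact.

**Lemma 4.** *If $\mu\in\mathcal M_\theta$ and $\mu(\Sigma\times U)=0$, then $\operatorname{Ent}(\mu)\le\chi(\mu)$.*

*Proof.* Fix $n$ and a finite partition $\beta$, and put $\eta=\lim_N N^{-1}H_\mu(\beta^N\mid u)$. Partition $\mathbb R^M$ into dyadic cubes of side $2^{-\ell}$, and let $c_j$ be the cube containing $z_{jn+1}$. Let $N_\ell(z_1,u)$ count the cubes that meet the image of $c_0$ after $n$ steps with drive $u$.

The chain rule and invariance give
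$$
\begin{aligned}
H_\mu(\beta^{nk}\mid c_0,u)&\le\sum_{j=0}^{k-1}\Big[H_\mu(c_{j+1}\mid c_j,u)+H_\mu(\Phi^{-jn}\beta^n\mid c_j,u)\Big]\\
&\le k\Big[\int\log N_\ell\,d\mu+H_\mu(\beta^n\mid c_0,u)\Big].
\end{aligned}
$$

To remove the conditioning on $c_0$, merge all but finitely many of its values into one value of probability at most $\varepsilon$. Call the resulting variable $\tilde c$. Then
$$H_\mu(\beta^{nk}\mid u)\le H_\mu(\tilde c)+H_\mu(\beta^{nk}\mid c_0,u)+\varepsilon nk\log|\beta| .$$
Dividing by $k$, and letting $k\to\infty$ and then $\varepsilon\to0$, we obtain
$$n\eta\le\int\log N_\ell\,d\mu+H_\mu(\beta^n\mid c_0,u).$$

As $\ell\to\infty$, the last term tends to zero by martingale convergence. The numbers $N_\ell$ are uniformly bounded because the $n$-step map is $\kappa^n$-Lipschitz. At $\mu$-almost every point, $z_1,\dots,z_n\notin\Sigma$, so this map is affine on $c_0$ for large $\ell$. In that case $N_\ell\le C_M\Delta(J_{n+1,1})$, where $C_M$ depends only on $M$. The reverse Fatou lemma gives
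$$n\eta\le\log C_M+\int\log\Delta(J_{n+1,1})\,d\mu .$$
Divide by $n$ and let $n\to\infty$. $\square$

#### 6.1.5 *Proof of Theorem 1*

**Part (i).** We first choose countably many predictors for the activation sequence, independently of $\theta$ and $\mu$.

Fix $k$ and an integer $\ell\ge2^{Mk}$. Consider maps $u\mapsto q(\cdot\mid u)$ into the convex set of probability vectors on $\mathcal A^k$ with all entries at least $1/\ell$. The continuous maps are $L^1(\mathbb P)$-dense among the measurable ones: approximate by a continuous map and project onto the convex set. Choose a countable dense family of continuous maps, and let $\mathcal Q_k$ be the union of these families over $\ell$. Put
$$f_q(z_1,u)=-\log q(d_1,\dots,d_k\mid u).$$

Let $\alpha$ be the partition of $X$ according to $d_1$. For every $\mu\in\mathcal M_\theta$,
$$\inf_{q\in\mathcal Q_k}\int f_q\,d\mu\le H_\mu(\alpha^k\mid u). \tag{7}$$
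Indeed, the conditional law of $(d_1,\dots,d_k)$ given $u$ achieves the right side. Mixing it with the uniform law, with weight $\varepsilon$, costs at most $-\log(1-\varepsilon)$. The mixture can then be approximated from $\mathcal Q_k$ at arbitrarily small cost, because $\log$ is Lipschitz on $[1/\ell,1]$ and $\mu$ has marginal $\mathbb P$.

For $q\in\mathcal Q_k$ and $0\le j<k$, define a probability vector on $\mathcal A^T$ by
$$Q_T^{q,j}(w\mid u)=2^{-Mr}\prod_{\substack{1\le t\le T-k+1\\ t\equiv j\ (\mathrm{mod}\ k)}}q(w_t,\dots,w_{t+k-1}\mid\sigma^{t-1}u),$$
where $r<2k$ counts the letters not covered by the blocks. For almost every $(\xi,u)$, Lemma 1 holds for all $(k,q,j)$ simultaneously. Taking logarithms and averaging over $j$ gives
$$\log V_T\le\frac1k\sum_{t=0}^{T-1}f_q(\Phi^t(z_1,u))+(2p+2)\log(TR_T)+O(1). \tag{8}$$

Now let $\mu$ be a limit statistic along $T_n$. We claim that $\log R_{T_n}=o(T_n)$. Put $b_T=1+\|h\|+\max_{t\le T}\|u_t\|$. The moment assumption and the Borel–Cantelli lemma give $\log b_T=o(T)$ for almost every $u$.

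Given $\varepsilon>0$, choose $R>\|z_1\|$ with $\mu(\|z\|<R)>1-\varepsilon$. For large $n$, at most $\varepsilon T_n$ of the first $T_n$ states have norm at least $R$. Each of the first $T_n$ states therefore comes at most $\varepsilon T_n$ steps after a state of norm below $R$. Hence
$$R_{T_n}\le1+\kappa^{\varepsilon T_n}(R+T_nb_{T_n}),$$
which proves the claim.

The function $f_q$ is bounded, and it is continuous outside $\bigcup_{t<k}\Phi^{-t}(\Sigma\times U)$. By Lemma 3 and invariance, this set is $\mu$-null. The time averages of $f_q$ along $T_n$ therefore converge to $\int f_q\,d\mu$. From (7) and (8),
$$\limsup_{n\to\infty}\frac1{T_n}\log V_{T_n}\le\frac1kH_\mu(\alpha^k\mid u).$$
Letting $k\to\infty$ proves (5).

**Part (ii).** Since the noise density is positive, $\nu$ is equivalent to Lebesgue measure. Moreover, every set of positive measure is reached from every state with positive probability, so $\nu$ is an ergodic stationary distribution. For i.i.d. random maps this implies that $\mu=\nu\times\mathbb P$ is invariant and ergodic under $\Phi$ (Kifer, 1986, Ch. I).

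By the ergodic theorems of Birkhoff and Kingman, almost every $(z_1,u)$ has limit statistic $\mu$ along the full sequence of times, and satisfies $T^{-1}\log\Delta(J_{T,1})\to\chi(\mu)$. Since $J_{T,1}$ is a submatrix of $G_T$, the Cauchy–Binet formula gives
$$V_T\ge\det(I+J_{T,1}^{\mathsf T}J_{T,1})^{1/2}\ge\Delta(J_{T,1}).$$
Combining this with part (i) and Lemmas 3 and 4, we obtain
$$\chi(\mu)\le\liminf_T\frac{\log V_T}T\le\limsup_T\frac{\log V_T}T\le\operatorname{Ent}(\mu)\le\chi(\mu).$$

**Part (iii).** Take $\theta$ as in Lemmas 2 and 3. The uniform measure on a cycle is invariant, so no cycle meets $\Sigma$. An orbit converging to a cycle therefore has an eventually periodic activation sequence.

There are countably many such sequences. Fix one that repeats the word $w$ from time $t_0$ on. By Lemma 2, the spectral radius $\rho(P_w)$ is not $1$.

Suppose $\rho(P_w)>1$. Then $E=\{v:\sup_n\|P_w^nv\|<\infty\}$ is a proper subspace. Two initial states with this activation sequence and bounded orbits differ by an element of $J_{t_0,1}^{-1}E$. Since $J_{t_0,1}$ is invertible, these initial states form a null set.

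Outside a Borel null set of $(\theta,z_1)$ we thus have $\rho(P_w)<1$. This gives $\|J_{T,t}\|\le C\gamma^{T-t}$ with $\gamma<1$. The factors $\partial F/\partial\vartheta$ in (2) are bounded along the orbit, so a geometric series bounds $G_T$. $\square$

**Remark 1.1.** Parts (i) and (ii) do not use the invertibility of $W_d$, and the rest of Lemma 2 holds in any linear space of pairs $(A,W)$. These two parts therefore also apply to the standard ReLU RNN, with $A=0$ and a full matrix $W$.

*Proof of Corollary 1.1.* In both cases the orbit is bounded. Choose times realizing $\limsup_T T^{-1}\log V_T$, and pass to a subsequence with a limit statistic $\mu$.

In (a), $\mu$ is an invariant measure of the continuous map $F$ on the compact set $\Lambda$. The variational principle (Walters, 1982) gives $\operatorname{Ent}(\mu)\le\operatorname{Ent}_{\rm top}(F|_\Lambda)$.

In (b), $\mu$ is supported on $\mathcal K\times U$. Fix $z^\circ\in\mathcal K$, a finite partition $\beta$, and $\varepsilon>0$. Choose compact subsets of the atoms of $\beta$ with total measure above $1-\varepsilon$. In a product metric on $X$, these subsets are a positive distance apart.

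Predict the atom containing $\Phi^t(z,u)$ by the compact subset nearest to $\Phi^t(z^\circ,u)$. This prediction depends only on $u$. By invariance and the merging of orbits, its error probability is below $2\varepsilon$ for large $t$. Since $\varepsilon$ is arbitrary, Fano's inequality gives $H_\mu(\Phi^{-t}\beta\mid u)\to0$. Hence $H_\mu(\beta^n\mid u)=o(n)$, and $\operatorname{Ent}(\mu)=0$.

Both claims now follow from (3) and (5). $\square$

#### 6.1.6 *Proof of Theorem 2*

The memory state $m$ is constant in time and almost surely has no zero coordinate. The computational units form a PLRNN with parameters
$$\theta'=(A',W',h'+S\phi(m)).$$
For fixed $(S,m)$ this is a translation of $(A',W',h')$. By Fubini's theorem, Lemmas 2 and 3 and Theorem 1(iii) apply to this subsystem for almost every $\xi$. We mark its matrices with primes.

For (i), Lemma 3 for the subsystem shows that every limit statistic of the full network gives zero mass to $\Sigma\times U$. Lemma 1 allows frozen parameters. The proof of (5) therefore applies unchanged.

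The matrices $W_d$ are block triangular with invertible diagonal blocks. Hence $J_{T,t}=J_{T,1}J_{t,1}^{-1}$, which gives the upper bound on $\|J_{T_n,t}\|$. The upper left block of $J_{T,t}$ is $I$, which gives the lower bound.

For an active memory unit $j$,
$$g_t=0,\qquad g_{T+1}=J'_{T+1,T}\,g_T+Se_j . \tag{9}$$
Thus $\|Se_j\|\le\|g_{T+1}\|+\kappa\|g_T\|$, which completes (i).

For (ii), Theorem 1(iii) gives $\|J'_{T,t}\|\le C\gamma^{T-t}$. Therefore
$$g_T=\sum_{r=t}^{T-1}J'_{T,r+1}Se_j$$
is bounded uniformly in $T>t$. For inactive units $g_T=0$. Hence all blocks of $J_{T,t}$ are uniformly bounded.

From some time $t_0$ on, the activation sequence of the subsystem has period $k$. For $T\ge t_0$, let $w(T)$ be its word of length $k$ starting at $T$. By (6), the periodic solution of the recursion in (9) is $g_T^*=B'_{w(T)}Se_j$. With $t'=\max(t,t_0)$,
$$g_T-g_T^*=J'_{T,t'}(g_{t'}-g^*_{t'})\longrightarrow0\qquad\text{as }T-t\to\infty .$$

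The countably many matrices $B'_w$ are invertible and do not depend on $S$. For almost every $S$, therefore, no vector $B'_wSe_j$ has a zero coordinate. Since $g_T^*$ takes finitely many values, the entrywise lower bound follows. $\square$

#### 6.1.7 *Proof of Theorem 3*

Let $z_1$ move along a line parallel to a coordinate axis, parametrized by arc length $x$. Each $z_t(x)$ is continuous and piecewise affine, with finitely many breakpoints. For an integer $R\ge1$, put
$$E_R=\{x:\ \|z_t(x)\|\le R\text{ and }\operatorname{dist}(z_t(x),\Sigma)\ge1/R\text{ for all }t\ge R\}.$$
Every point of the line that satisfies the hypotheses lies in some $E_R$. By Lebesgue's density theorem, almost every $x\in E_R$ is a density point of $E_R$ and is not a breakpoint of any $z_t$. We show that the slopes $\dot z_t(x)$ are bounded at each such point.

Suppose they are not. Then there are times $T\ge R$ for which
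$$L:=\|\dot z_T(x)\|=\max_{t\le T}\|\dot z_t(x)\|$$
is arbitrarily large. Put $\mathcal I=[x,x+4R/L]$. For large $L$, the map $z_R$ is affine on $\mathcal I$. By density, we may also assume that every point of $\mathcal I$ lies within $1/(2RL)$ of $E_R\cap\mathcal I$.

Assume that $z_t$ is affine on $\mathcal I$ for some $t$ with $R\le t\le T$. Its slope has norm at most $L$, so throughout $\mathcal I$,
$$\operatorname{dist}(z_t,\Sigma)\ge\frac1{2R},\qquad\|z_t\|\le R+\frac12 .$$
The segment $z_t(\mathcal I)$ therefore lies in one orthant, and $z_{t+1}$ is affine on $\mathcal I$ as well.

By induction, $z_T(\mathcal I)$ is a segment of length $4R$ inside a ball of radius $R+\frac12$. This is impossible. Applying Fubini's theorem in each coordinate direction bounds every column of $J_{T,1}$, for almost every initial state satisfying the hypotheses. $\square$
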